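# Thresholding least-squares inference without a multiplicity correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The thresholding least-squares estimator deletes the regressors whose t-statistics are at most $\gamma$ in absolute value and refits the others. Its oracle limit law is known for thresholds that grow with the number of regressors, $p$, fast enough to exclude every false positive. We ask whether the threshold has to depend on $p$ at all. For normal errors it does not: it suffices that $\gamma$ diverge and exceed a function of the condition number of the design. We prove a dimension-free bound, with the optimal exponential rate in $\gamma$, on the effect of the false positives on any linear contrast. For well-conditioned designs, an arbitrarily slowly diverging threshold therefore gives oracle efficiency and valid textbook confidence intervals, provided the non-zero coefficients are large enough to be retained. The refitted model may contain $p^{1-o(1)}$ false positives, and $p$ may be proportional to the sample size. We also show that every fixed threshold has a finite critical condition number. Below it, the effect of the false positives is bounded uniformly in $p$, and above it the effect is unbounded.

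**MSC 2010 subject classifications:** Primary 62J05; secondary 62E20, 60E15.

**Keywords and phrases:** Thresholding least-squares, pretest estimator, oracle efficiency, condition number, transportation inequality.

**Contents:** 1. Introduction. 2. Thresholding least-squares. 3. The role of the condition number. Appendix. References.

## 1. Introduction

A common way to simplify a regression is to fit all $p$ variables, discard the insignificant ones, and fit again. Giurcanu (2016) called the result the thresholding least-squares estimator (TLSE) and proved that it has the oracle property when $p=o(n)$. In a sparse model, his Scheffé threshold for the t-statistics is at least of order $p^{1/2}$. His Bonferroni threshold, for normal errors, is at least of order $(\log p)^{1/2}$. Both remove all irrelevant variables with probability tending to one, so that the second fit is the oracle fit. It is natural to ask what the second fit does when the threshold is far lower. Many irrelevant variables then survive, each because it happens to fit the noise, and each perturbs the coefficients of interest.

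Most justifications of classical inference after selection avoid this situation. The oracle theorems of Fan and Li (2001) and Zou (2006) rest on selection consistency, as does the analysis of least-squares thresholding and refitting by Wang, Dunson and Leng (2016). Zhao, Witten and Shojaie (2021) allow the LASSO to select a wrong model, but require that model to be non-random with probability tending to one. Random false positives are allowed by Belloni and Chernozhukov (2013), who obtain rates of convergence, and by Belloni, Chernozhukov and Hansen (2014). The latter obtain uniformly valid inference by double selection, for selected models of size $o(n^{1/2}/\log p)$. Berk et al. (2013) protect against every selection rule by widening the intervals.

Low thresholds belong to the literature on pretesting. Freedman (1983) showed, for orthonormal designs, that screening pure noise produces a highly significant second fit. Magnus and Durbin (1999) and Danilov and Magnus (2004) studied the effect of pretesting on a coefficient of interest with a given number of auxiliary regressors. Pötscher and Schneider (2011) allowed correlated designs of growing dimension and general thresholds, but their estimators are not refitted, so each coordinate can be treated separately. After refitting, every coordinate is a discontinuous function of all $p$ t-statistics. We know of no earlier dimension-free bound for such a refit in a general correlated design.

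Let $\kappa$ be the condition number of the Gram matrix. Our main result is that, once $\gamma^2\ge C_0\kappa^{1/2}\log^2\kappa$, the false positives cost at most a fraction $C\kappa^7\gamma^8e^{-\gamma^2/2}$ of the variance that separates full least squares from the oracle. The constants are absolute. For bounded $\kappa$, the oracle limit law thus holds whenever $\gamma\to\infty$ and the non-zero coefficients clear the threshold, with no sparsity assumption. Some dependence on $\kappa$ is unavoidable. Over arbitrary designs the Bonferroni correction is necessary. Moreover, for every fixed threshold, including the usual 5% rule, we construct designs with bounded condition number on which the textbook interval has coverage arbitrarily close to zero, although no relevant variable is missed.

Section 2 contains the risk bound and its consequences for inference, and Section 3 contains the converse results. All proofs are in the Appendix.

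## 2. Thresholding least-squares

Let

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$

where $X\in\mathbb R^{n\times p}$ is non-random and has rank $p<n$. Put $J=\{j:\beta_j\ne0\}$, $K=J^c$, $q=|J|$ and $k=p-q$, and assume $q,k\ge1$. Let $\Omega=X^TX/n$ have extreme eigenvalues $\rho_1\le\rho_2$ and inverse $(\omega_{ij})$, and set

$$\kappa=\max(2,\rho_2/\rho_1).$$

The letters $c$ and $C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\phi,\Phi$ for the standard normal density and distribution function.

Let $\bar\beta$ and $\bar\sigma^2$ be the usual unbiased estimators in the full model. The TLSE $\hat\beta$ is the least-squares estimator supported on

$$\hat J=\{j:|\bar\beta_j|>\gamma n^{-1/2}\bar\sigma\omega_{jj}^{1/2}\}.$$

The second fit reports the variance estimates

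$$\hat\sigma^2=\frac{\|Y-X\hat\beta\|^2}{n-|\hat J|},\qquad \hat s=n^{-1}\hat\sigma^2a_{\hat J}^T\Omega_{\hat J\hat J}^{-1}a_{\hat J}$$

for the error and for a contrast $a^T\hat\beta$, respectively. The procedure is equivariant under rescaling of the columns, so $\kappa$ may be computed in any scaling.

Let $\beta^\circ$ be the oracle least-squares estimator, supported on $J$. The variances of $a^T\beta^\circ$ and $a^T\bar\beta$ are

$$v^\circ=n^{-1}\sigma^2a_J^T\Omega_{JJ}^{-1}a_J\quad\text{and}\quad\bar v=n^{-1}\sigma^2a^T\Omega^{-1}a\ge v^\circ.$$

To isolate the effect of the false positives, let $\tilde\beta$ be the least-squares estimator supported on $\hat J\cup J$. It equals $\hat\beta$ whenever $J\subset\hat J$.

### 2.1. A dimension-free risk bound

As in Magnus and Durbin (1999), we first eliminate the variables in $J$. Define

$$G=\rho_2^{-1}(\Omega_{KK}-\Omega_{KJ}\Omega_{JJ}^{-1}\Omega_{JK}),\qquad b=(n\rho_2)^{1/2}\bar\beta_K/\sigma,\qquad\bar\gamma=\gamma\bar\sigma/\sigma.$$

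Then

$$\kappa^{-1}I\preceq G\preceq I,\qquad b\sim N(0,G^{-1}),\tag{2.2}$$

and $b$ is independent of $\bar\sigma$. In Lemmas 2.1–2.3 we condition on $\bar\sigma$. The set of false positives is $S=\{j\in K:D_j=1\}$, where

$$D_j=\mathbf 1\{|b_j|>\bar\gamma(G^{-1})_{jj}^{1/2}\},\qquad\Pr(D_j=1)\le e^{-L},\qquad L=\bar\gamma^2/2.$$

We use $D$ both for the vector $(D_j)$ and for the corresponding diagonal matrix. Put $A=I-G$ and define $\theta,h\in\mathbb R^k$ by

$$\theta_S=G_{SS}^{-1}(Gb)_S,\qquad\theta_{K\setminus S}=0,\qquad h=A\theta+Gb.\tag{2.3}$$

The vector $\theta$ consists of the rescaled refitted coefficients of the irrelevant variables. Its norm is typically of order $\bar\gamma|S|^{1/2}$, so the Cauchy–Schwarz inequality cannot show that its linear functionals are small. We use three lemmas instead.

Lemma 2.1 limits how far a bounded polynomial of low degree in $D$ can concentrate on data-dependent coordinates.

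**Lemma 2.1.** *Let $u:\{0,1\}^k\to\mathbb R^N$ be a polynomial of degree at most $\ell$, with $\|u(x)\|\le1$ for all $x\in\{0,1\}^k$. Then, for $t\ge2$,*

$$\Big(\sum_{j=1}^N\|u_j(D)\|_t^2\Big)^{1/2}\le\{6(\kappa t)^{1/2}\}^\ell.$$

Lemma 2.2 is a version, for the dependent vector $b$, of the couplings of Marton (1996) and Dembo (1997). Both lemmas are proved by splitting off a white-noise component of $b$, a device used for spin systems by Bauerschmidt and Bodineau (2019).

**Lemma 2.2.** *Let $P=N(0,G^{-1})$ and $Q=P(\cdot\mid\mathcal E)$, where $P(\mathcal E)=e^{-H}$. There are a coupling of $b\sim Q$ with $b'\sim P$ and numbers $\eta_j\ge0$ such that $\sum_j\eta_j^2\le8\kappa H$ and*

$$\|\Pr(b_j\ne b_j'\mid b)\|_2\le\eta_j,\qquad\|\Pr(b_j\ne b_j'\mid b')\|_2\le\eta_j.$$

Lemma 2.3 is the main step. It bounds the refit on a rare event in terms of the *unconditional* moments $\Lambda_s=\max_j\|h_j\|_s$. These are in turn bounded by moments of linear functionals of $\theta$, which yields a closed inequality.

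**Lemma 2.3.** *Let $t\ge10$, $s\ge5\kappa^{1/2}\log(\kappa t)$, and $a\in\mathbb R^k$ with $\|a\|=1$. Let $\mathcal E$ be an event determined by $b$, of probability $e^{-H}$, and put $\delta=\min(1,e^{H-L})$. Then*

$$\mathrm E(a^T\theta\mid\mathcal E)\le C\kappa^{3/2}H^{1/2}\,\delta^{1/2-2/s}\,e^{3H/(st)}\big[\Lambda_s+\{\kappa(s+H)\}^{1/2}\big].\tag{2.4}$$

Our main result follows from these lemmas.

**Theorem 2.1.** *There are absolute constants $C_0$ and $C$ such that, in model (2.1), for all $n>p$, $X$, $\beta$ and $a\in\mathbb R^p$,*

$$\mathrm E\big[\{a^T(\tilde\beta-\beta^\circ)\}^2\mid\bar\sigma\big]\le C\kappa^7\bar\gamma^8e^{-\bar\gamma^2/2}\,(\bar v-v^\circ)\tag{2.5}$$

*on the event $\{\bar\gamma^2\ge C_0\kappa^{1/2}\log^2\kappa\}$.*

The oracle estimator is independent of $(\bar\beta_K,\bar\sigma)$, which determines $\tilde\beta-\beta^\circ$. Hence the left side of (2.5) is exactly the excess of the conditional mean squared error of $a^T\tilde\beta$ over $v^\circ$. If $\Omega=I$ and $a$ is a coordinate vector in $K$, this excess is at least $2\bar\gamma\phi(\bar\gamma)(\bar v-v^\circ)$. The exponential factor in (2.5) is therefore optimal.

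### 2.2. Oracle inference

We now let $n\to\infty$. The variance $\sigma^2$ is fixed, and all other quantities may depend on $n$. The conditions are as follows.

A.1 Model (2.1) holds and $n-p\to\infty$.

A.2 $\gamma\to\infty$ and $\gamma^2\ge2C_0\kappa^{1/2}\log^2\kappa$.

A.3 For some fixed $c_0>0$,

$$\min_{j\in J}\frac{n^{1/2}|\beta_j|}{\sigma\omega_{jj}^{1/2}}\ge(1+c_0)\{\gamma+(2\log q)^{1/2}\}.$$

Theorem 2.2 states that the output of the second fit can be read as if the true model had been given.

**Theorem 2.2.** *Under A.1–A.3, (i) $\Pr(J\subset\hat J)\to1$ and $\hat\sigma^2\to\sigma^2$ in probability; and (ii) for unit vectors $a$ with $\liminf_n\|a_J\|>0$,*

$$\frac{a^T(\hat\beta-\beta^\circ)}{(v^\circ)^{1/2}}\xrightarrow{\Pr}0,\qquad\frac{\hat s}{v^\circ}\xrightarrow{\Pr}1,\qquad\hat s^{-1/2}a^T(\hat\beta-\beta)\xrightarrow{d}N(0,1).$$

For comparison with earlier conditions, suppose that $\kappa$ is bounded. Then A.2 asks only that $\gamma\to\infty$, which is necessary even for $\Omega=I$ by the example following Theorem 2.1. Condition (2.4a) of Giurcanu (2016) requires $\gamma^2>k$, and his Bonferroni rule has $\gamma^2\ge(2+o(1))\log p$.

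The selected model can be far from $J$. By representation (A.1) below, given $\bar\sigma$, the count $|S|$ stochastically dominates a binomial variable with parameters $k$ and $2\Phi(-\kappa^{1/2}\bar\gamma)$. If $\gamma^2=o(\log k)$, there are thus $k^{1-o(1)}$ false positives with probability tending to one.

A lower threshold also admits weaker signals. For bounded $q$ and standardized columns, any coefficients with $n^{1/2}\min_{j\in J}|\beta_j|\to\infty$ satisfy A.3 for a sufficiently slowly diverging $\gamma$. This includes signals far below the level $(n^{-1}\log p)^{1/2}$ needed for consistent selection. Like other oracle theorems, Theorem 2.2 does not cover non-zero coefficients of order $n^{-1/2}$; see Leeb and Pötscher (2005).

Corollary 2.1 removes the normality of the errors when the covariates are normal.

**Corollary 2.1.** *Let the rows of $X$ be i.i.d. $N(0,\Psi)$, where $\Psi$ has bounded condition number, and let $\limsup_np/n<1$. Let the errors be independent of $X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2$. If $\gamma\to\infty$ and A.3 holds with probability tending to one, then the conclusions of Theorem 2.2 hold.*

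For example, let $\Psi=I$, $q=o(n)$ and $p/n\to\varrho\in(0,1)$. The TLSE of a non-zero coefficient then has asymptotic variance $\sigma^2/n$, against $\sigma^2/\{n(1-\varrho)\}$ for full least squares.

## 3. The role of the condition number

### 3.1. Case of arbitrary designs

Theorem 3.1 shows that, without a restriction on the design, the oracle limit law requires the expected number of false positives to vanish.

**Theorem 3.1.** *Assume A.1, $\gamma\to\infty$ and $\gamma^4=o(n-p)$, and put $\alpha=2\Phi(-\gamma)$. (i) If $k\alpha\to0$, then $\Pr(\hat J=J)\to1$ for all designs and coefficients satisfying A.3. (ii) If $\liminf_n(p-1)\alpha>0$, there are designs and coefficients, with $q=1$ and satisfying A.3, for which the studentized error of the TLSE of the non-zero coefficient is not bounded in probability.*

### 3.2. Case of a fixed threshold

One might expect a bounded condition number to keep the effect of the false positives bounded at every threshold. Theorem 3.2 shows that this is false.

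**Theorem 3.2.** *Fix $\gamma,z_0,\eta>0$. There are a dimension $p$, a matrix $\Omega$ with*

$$\rho_2/\rho_1\le\Big(\frac{54}{\gamma\phi(\gamma)}\Big)^4,$$

*a vector $\beta\in\{0,1\}^p$, and a contrast $a^T\beta$ equal to the sum of two non-zero coefficients, such that in model (2.1) with $X^TX=n\Omega$,*

$$\Pr(J\subset\hat J)\to1,\qquad\limsup_{n\to\infty}\Pr\big(|a^T(\hat\beta-\beta)|\le z_0\hat s^{1/2}\big)\le\eta.$$

The bound on the condition number does not depend on $z_0$ or $\eta$, and standardizing the columns at most squares it. The design is built on a tree. Each deletion decision is weakly correlated with the noise at a parent node, and these correlations at least double a certain covariance at each level. The mechanism is reminiscent of the supercritical regime of Kesten and Stigum (1966).

Theorems 2.1 and 3.2 together give a phase transition. For $x\ge1$, let

$$R(x,\gamma)=\sup\ \mathrm E\big[\{a^T(\tilde\beta-\beta^\circ)\}^2\mid\bar\sigma=\sigma\big]\big/\bar v,$$

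where the supremum is over all $n>p$, $\beta$, $a\ne0$ and designs with $\rho_2/\rho_1\le x$. The function $R$ is non-decreasing in $x$. Define the critical condition number $\kappa_c(\gamma)=\sup\{x:R(x,\gamma)<\infty\}$.

**Corollary 3.1.** *For every $\gamma>0$,*

$$\max\Big\{1+c,\ \frac{c\gamma^4}{\log^4(e+\gamma)}\Big\}\le\kappa_c(\gamma)\le\Big(\frac{54}{\gamma\phi(\gamma)}\Big)^4.$$

Thus $1<\kappa_c(\gamma)<\infty$, and $\kappa_c(\gamma)\to\infty$ as $\gamma\to\infty$. We have not determined whether the growth is polynomial or exponential. The constants have not been optimized and are not meant to calibrate $\gamma$ in small samples.

## Appendix

We use four known facts.

(F1) If $r\ge2$, $U,V\in L^r$ and $\mathrm E(V\mid U)=0$, then $\|U+V\|_r^2\le\|U\|_r^2+(r-1)\|V\|_r^2$ (Rio, 2009).

(F2) Let $1<r'\le r$, and let $(U_i,V_i)$ be independent bivariate normal pairs with squared correlations at most $(r'-1)/(r-1)$. Then $\|\mathrm E\{f(V)\mid U\}\|_r\le\|f(V)\|_{r'}$ (Nelson, 1973).

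(F3) If $\Gamma\preceq\kappa I$, any law $Q$ can be coupled with $N(0,\Gamma)$ at mean squared distance at most $2\kappa\,\mathrm{KL}(Q\,\|\,N(0,\Gamma))$, where KL is the relative entropy (Talagrand, 1996).

(F4) A real polynomial of degree at most $\ell$ that is bounded by one on $[-1,1]$ is bounded at $R\ge1$ by $T_\ell(R)\le(2R)^\ell$, where $T_\ell$ is the Chebyshev polynomial.

By (2.2), we may write

$$b=m+\xi,\qquad m\sim N(0,G^{-1}-I),\quad\xi\sim N(0,I),\tag{A.1}$$

with $m$ and $\xi$ independent. Given $m$, the coordinates of $b$ are independent.

*Proof of Lemma 2.1.* Identify functions on $\{0,1\}^k$ with their multilinear extensions, and write $\partial_T=\prod_{j\in T}\partial_j$. Let $\pi_j=\Pr(D_j=1\mid m)$. For real-valued $f$,

$$f(D)=\sum_T\partial_Tf(\pi)\prod_{j\in T}(D_j-\pi_j),\qquad\partial_Tf(\pi)=\mathrm E\{\partial_Tf(D)\mid m\}.$$

Apply (F1) conditionally on $m$, one coordinate at a time, using $|D_j-\pi_j|\le1$. For $r\ge2$ this gives

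$$\{\mathrm E(|f(D)|^r\mid m)\}^{2/r}\le\sum_T(r-1)^{|T|}\{\partial_Tf(\pi)\}^2.$$

In an eigenbasis of $G$, the coordinates of $(m,b)$ form independent pairs with squared correlations at most $1-1/\kappa$. Minkowski's inequality in $L^{r/2}$ and (F2) therefore yield

$$\|f(D)\|_r^2\le\sum_T(r-1)^{|T|}\|\partial_Tf(D)\|_{r'}^2,\qquad r'=\max\{2,\,1+(1-1/\kappa)(r-1)\}.$$

Iterate this inequality, starting from $r=t$, until the exponent is 2. Since $\partial_j^2=0$, successive weights $x^{|T|}$ and $y^{|T|}$ combine to $(x+y)^{|T|}$. The values of $r-1$ used have sum at most $\kappa t$. Summing over the coordinates of $u$, we obtain

$$\sum_j\|u_j(D)\|_t^2\le\mathrm E\sum_T(\kappa t)^{|T|}\|\partial_Tu(D)\|^2=\mathrm E\|u(D+(\kappa t)^{1/2}\zeta)\|^2,$$

where $\zeta$ is an independent vector of independent random signs.

By convexity, $\|u\|\le1$ on $[0,1]^k$. The argument of $u$ in the last expression lies in the dilation of this cube about its center by the factor $R=1+2(\kappa t)^{1/2}\le3(\kappa t)^{1/2}$. Apply (F4) to each unit linear functional of $u$ along lines through the center. This bounds $\|u\|$ on the dilated cube by $(2R)^\ell$. □

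*Proof of Lemma 2.2.* Extend $P$ to the law of $(m,b)$ in (A.1), and extend $Q$ by conditioning this law on $\{b\in\mathcal E\}$. Let $Q_j$ be the conditional law under $Q$ of $b_j$ given $(m,b_{<j})$. The chain rule gives $H=H_0+\sum_{j\ge1}H_j$, where $H_0$ is the relative entropy of the two laws of $m$, and

$$H_j=\mathrm E_Q\,\mathrm{KL}(Q_j\,\|\,N(m_j,1)).$$

By (F3), couple $m$, drawn under $Q$, with $m'$, drawn under $P$, so that $\mathrm E\|m-m'\|^2\le2\kappa H_0$. For $j=1,\dots,k$ in turn, draw $(b_j,b_j')$ from the maximal coupling of $Q_j$ and $N(m_j',1)$, whose densities we denote by $f_j$ and $g_j$. Then $b\sim Q$ and $b'\sim P$.

Let $\mathscr F_j=\sigma(m,m',b_{\le j},b'_{\le j})$. The law of $b_{>j}$ given $\mathscr F_j$ depends only on $(m,b_{\le j})$. Hence

$$\Pr(b_j\ne b_j'\mid\mathscr F_{j-1},b)=\{1-g_j(b_j)/f_j(b_j)\}_+.$$

Since $(1-x)_+\le2|1-x^{1/2}|$, Jensen's inequality gives

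$$\|\Pr(b_j\ne b_j'\mid b)\|_2^2\le\eta_j^2:=4\,\mathrm E\int(f_j^{1/2}-g_j^{1/2})^2.$$

The same argument applies to $b'$, because the law of $b'_{>j}$ given $\mathscr F_j$ depends only on $m'$.

Finally, $\int(f^{1/2}-g^{1/2})^2\le\mathrm{KL}(f\|g)$ for any two densities. The triangle inequality through $N(m_j,1)$ gives $\eta_j^2\le8H_j+4\mathrm E(m_j-m_j')^2$. Summing over $j$ proves the lemma. □

*Proof of Lemma 2.3.* Take the coupling of Lemma 2.2, and let primes denote quantities computed from $b'$. Since $\theta$ is an odd function of $b$ and $\|\theta\|\le\kappa\|b\|$, we have $\mathrm E\theta'=0$. The left side of (2.4) therefore equals $\mathrm E\,a^T(\theta-\theta')$.

We first derive an exact expression for this difference. The normal equations give $\theta=Dh$. Thus $\theta-\theta'=D(h-h')+(D-D')h'$, or

$$(I-DA)(\theta-\theta')=DG(b-b')+(D-D')h'.$$

Define $w$ by $w_S=G_{SS}^{-1}a_S$ and $w_{K\setminus S}=0$, and put $v=a+Aw$. Then $Dv=w$ and $(I-AD)v=a$. Multiplying the last display by $v^T$, we get

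$$a^T(\theta-\theta')=(Gw)^T(b-b')+(a+Aw)^T(D-D')h'.$$

Here $w$ depends only on $b$, while $h'$ has the unconditional law. With $I_j=\mathbf 1\{b_j\ne b_j'\}$ and $z_j=|(Gw)_j|+|(Aw)_j|+|a_j|D_j$, it follows that

$$a^T(\theta-\theta')\le\sum_jI_j\big\{z_j|b_j|+z_j(|b_j'|+|h_j'|)+|a_j|D_j'|h_j'|\big\}.\tag{A.2}$$

Define $r$ by $1/r+1/s=1/2$. If $U\ge0$ is a function of $b$ and $V\ge0$ is a function of $b'$, then Hölder's inequality and Lemma 2.2 give

$$\mathrm E(I_jUV)\le\{\mathrm E(I_jU^{r/2})\}^{2/r}\{\mathrm E(I_jV^{s/2})\}^{2/s}\le\eta_j\|U\|_r\|V\|_s.$$

The same final bound holds if $U$ and $V$ are both functions of $b$, or both of $b'$, since then $\mathrm E(I_jUV)\le\eta_j\|UV\|_2$. Also, $dQ/dP\le e^H$, so

$$\|b_j\|_s\le\|b_j\|_{s+H}\le e\|b_j'\|_{s+H}\le e\{\kappa(s+H)\}^{1/2}.$$

Write $N_r(u)=(\sum_j\|u_j\|_{L^r(Q)}^2)^{1/2}$. Taking expectations in (A.2) and applying the Cauchy–Schwarz inequality in $j$, we obtain

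$$\mathrm E(a^T\theta\mid\mathcal E)\le C(\kappa H)^{1/2}\{N_r(z)+e^{-L/r}\}\big[\Lambda_s+\{\kappa(s+H)\}^{1/2}\big].\tag{A.3}$$

To bound $N_r(z)$, we expand the inverse matrix in polynomials, as in Demko, Moss and Smith (1984). Let $\lambda=(\kappa^{1/2}-1)/(\kappa^{1/2}+1)\le\exp(-2\kappa^{-1/2})$. By (2.2),

$$G=(1+\lambda)^{-2}\{(1+\lambda^2)I-2\lambda B\}$$

for a symmetric matrix $B$ with $\|B\|\le1$. For $|x|\le1$ we have $(1-\lambda^2)/(1-2\lambda x+\lambda^2)=1+2\sum_{\ell\ge1}\lambda^\ell T_\ell(x)$. Consequently,

$$w=\sum_{\ell\ge0}c_\ell\,T_\ell(DBD)Da,\qquad0\le c_\ell\le2\kappa^{1/2}\lambda^\ell.\tag{A.4}$$

Let $u=MT_\ell(DBD)Da$, where $M\in\{I,G,A\}$. On the cube, $(DBD)^iDa=(DB)^iDa$, so $u$ has degree at most $\ell+1$. Moreover, $\|u\|\le\|Da\|\le1$. Since $Q(D_j=1)\le\delta$, we have $N_2(u)\le\delta^{1/2}$. Since $6(\kappa t)^{1/2}\le(\kappa t)^2$, Lemma 2.1 gives $N_t(u)\le e^{H/t}(\kappa t)^{2(\ell+1)}$.

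Write $1/r=(1-\vartheta)/2+\vartheta/t$. As $t\ge10$, we have $0<\vartheta\le5/(2s)<1$. By Hölder's inequality and the assumption on $s$,

$$N_r(u)\le N_2(u)^{1-\vartheta}N_t(u)^\vartheta\le\delta^{1/2-2/s}e^{3H/(st)}\exp\{(\ell+1)\kappa^{-1/2}\}.$$

Sum these bounds with the weights in (A.4), noting that $Da$ is the case $M=I$, $\ell=0$. The result is

$$N_r(z)\le C\kappa\,\delta^{1/2-2/s}e^{3H/(st)}.$$

Since $e^{-L/r}\le\delta^{1/2-2/s}$, (A.3) implies (2.4). □

*Proof of Theorem 2.1.* Put $\tilde a=a_K-\Omega_{KJ}\Omega_{JJ}^{-1}a_J$. Minimizing the sum of squares first over the coordinates in $J$ shows that

$$\tilde\beta_K=\sigma(n\rho_2)^{-1/2}\theta,\qquad\tilde\beta_J-\beta_J^\circ=-\Omega_{JJ}^{-1}\Omega_{JK}\tilde\beta_K.$$

Together with block inversion of $\Omega$, this gives

$$a^T(\tilde\beta-\beta^\circ)=\frac{\sigma\,\tilde a^T\theta}{(n\rho_2)^{1/2}},\qquad\bar v-v^\circ=\frac{\sigma^2\tilde a^TG^{-1}\tilde a}{n\rho_2}\ge\frac{\sigma^2\|\tilde a\|^2}{n\rho_2}.\tag{A.5}$$

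Condition on $\bar\sigma$ and let $M_r=\sup_{\|u\|=1}\|u^T\theta\|_r$, which is finite. By (A.5), it suffices to prove that $M_2^2\le C\kappa^7L^4e^{-L}$. Note from (2.3) that $\Lambda_s\le\|A\|M_s+s^{1/2}$ and that $\|A\|\le1$.

Denote the right side of (2.4) by $B_{s,t}(H)$. For a unit vector $u$, the upper $e^{-H}$-quantile of $u^T\theta$ is at most $B_{s,t}(H)$. Indeed, $b$ has a density, so there is an event of probability exactly $e^{-H}$ on which $u^T\theta$ is at least this quantile. As $u^T\theta$ is symmetric, integration of the quantile function gives

$$M_r^r\le2\int_0^\infty B_{s,t}(H)^re^{-H}\,dH\tag{A.6}$$

for every $r\ge2$ and all $s,t$ allowed in Lemma 2.3.

Take $r=s$. We have $\delta^{s/2-2}\le\delta^{1/2}\le e^{(H-L)/2}$ and $3/t\le3/10$, so

$$\delta^{s/2-2}e^{3H/t}e^{-H}\le e^{-L/2}e^{-H/5}.$$

The $L^s$ norms of $H^{1/2}$ and $H$ with respect to $e^{-H/5}dH$ are at most $Cs^{1/2}$ and $Cs$. Therefore

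$$M_s\le C\kappa^{3/2}s^{1/2}e^{-L/(2s)}\{\|A\|M_s+(\kappa s)^{1/2}\}.\tag{A.7}$$

This inequality holds for every threshold.

Now assume $2L\ge C_0\kappa^{1/2}\log^2\kappa$. Given any $C_1$, a sufficiently large $C_0$ ensures that $L\ge10$ and $L\ge C_1\kappa^{1/2}\log^2(\kappa L)$. Choose $t=L$ and $s=s_1=5\kappa^{1/2}\log(\kappa L)$. For large $C_1$, we have $s_1\le L$ and $e^{-L/(2s_1)}\le(\kappa L)^{-C_1/10}$, so the factor before the braces in (A.7) is at most $1/2$. Hence

$$M_{s_1}\le(\kappa s_1)^{1/2},\qquad\Lambda_{s_1}\le2(\kappa L)^{1/2}.$$

Next, use (A.6) with $r=t=L$ and $s=s_1$. Since $\delta\le1$ and $3/s_1\le1/2$, it gives $M_L\le C\kappa^2L$, and thus $\Lambda_L\le C\kappa^2L$.

Finally, use (A.6) with $r=2$ and $s=t=L$. Since $\delta^{-4/L}\le e^4$ and $\delta e^{-H}=e^{-\max(H,L)}$,

$$M_2^2\le C\kappa^7\int_0^\infty H(L^2+H)\,e^{6H/L^2-\max(H,L)}\,dH\le C\kappa^7L^4e^{-L}.\qquad\square$$

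*Proof of Theorem 2.2.* By A.1, $\bar\gamma/\gamma\to1$ in probability. By A.2, the event in Theorem 2.1 has probability tending to one, and $\kappa=O(\gamma^4)$. Thus every fixed polynomial in $\kappa$ and $L$, multiplied by $e^{-L/2}$, is $o_P(1)$.

A union bound shows that, with probability at least $1-\exp(-c_0^2\gamma^2/8)$,

$$\max_{j\in J}\frac{n^{1/2}|\bar\beta_j-\beta_j|}{\sigma\omega_{jj}^{1/2}}\le(2\log q)^{1/2}+c_0\gamma/2.\tag{A.8}$$

By A.3, it follows that $\Pr(J\subset\hat J)\to1$. On this event, $\hat\beta=\tilde\beta$ and

$$\hat\sigma^2=\frac{\|Y-X\beta^\circ\|^2-\sigma^2\theta^TG\theta}{n-q-|S|}.$$

We have $\theta^TG\theta\le\kappa\|DGb\|^2$, and the coordinates of $Gb$ are normal with variance at most one. Hence

$$\mathrm E(\theta^TG\theta\mid\bar\sigma)\le3^{1/2}\kappa ke^{-L/2},\qquad\mathrm E(|S|\mid\bar\sigma)\le ke^{-L}.$$

Both bounds are $o_P(n-q)$, because $k\le n-q$. Since $\|Y-X\beta^\circ\|^2\sim\sigma^2\chi^2_{n-q}$, part (i) follows.

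For (ii), note that $\bar v/v^\circ\le\kappa/\|a_J\|^2=O(\kappa)$. The first limit then follows from (2.5) and the conditional Markov inequality. On $\{J\subset\hat J\}$, block inversion gives

$$0\le\frac{\sigma^2}{\hat\sigma^2}\hat s-v^\circ=\frac{\sigma^2\tilde a_S^TG_{SS}^{-1}\tilde a_S}{n\rho_2}\le\frac{\kappa\sigma^2\|D\tilde a\|^2}{n\rho_2}.$$

By (A.5), the conditional mean of the last expression is at most $\kappa e^{-L}\bar v=o_P(v^\circ)$. This proves the second limit. The third follows because $a^T(\beta^\circ-\beta)\sim N(0,v^\circ)$. □

*Proof of Corollary 2.1.* The extreme singular value bounds for normal matrices (Davidson and Szarek, 2001) imply that $\kappa$ is below a fixed constant with probability tending to one. For normal errors, the result follows by conditioning on $X$.

In general, let $\epsilon^*\sim N(0,\sigma^2I_n)$ be independent of $(X,\epsilon)$, and put $U=\|\epsilon\|/\|\epsilon^*\|$. Then $U\to1$ in probability. All statistics in the theorem are functions of $(X^TX,X^T\epsilon,\|\epsilon\|)$. By rotational invariance of $X$, the law of this triple is unchanged if $\epsilon$ is replaced by $U\epsilon^*$.

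Multiplying $\epsilon^*$ by $U$ leaves $S$ unchanged. It multiplies $\bar\beta-\beta$, $\tilde\beta-\beta$, $\beta^\circ-\beta$ and the corresponding residual vectors by $U$. Finally, (A.8) and the factor $1+c_0$ in A.3 still give $\Pr(J\subset\hat J)\to1$. All conclusions therefore carry over from $\epsilon^*$. □

*Proof of Theorem 3.1.* We have $\bar\gamma^2-\gamma^2=O_P(\gamma^2(n-p)^{-1/2})=o_P(1)$. Hence $\bar\alpha=2\Phi(-\bar\gamma)$ satisfies $\bar\alpha/\alpha\to1$ in probability. Part (i) follows from (A.8) and $\Pr(S\ne\varnothing\mid\bar\sigma)\le k\bar\alpha$.

For (ii), let $k=p-1$ and $d=\min(k,\lceil1/\alpha\rceil)$, and take orthonormal vectors $u_0,\dots,u_k\in\mathbb R^n$. Let the columns of $n^{-1/2}X$ be $u_0$, then $u_j-u_0$ for $1\le j\le d$, and then $u_j$ for $j>d$. Only the first column has a non-zero coefficient, chosen large enough for A.3.

The variables $\xi_j=u_j^T\epsilon/\sigma$ are i.i.d. standard normal, and $S=\{j\ge1:|\xi_j|>\bar\gamma\}$. Since $d\alpha$ is bounded away from zero and infinity, the probability that $S$ contains exactly one index $j\le d$ is bounded away from zero. If this happens and the first column is retained, the studentized error equals

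$$(\sigma/\hat\sigma)(\xi_0+\xi_j)/2^{1/2}.$$

Here $|\xi_j|>\bar\gamma$, and $\bar\gamma\to\infty$ in probability. Also $\xi_0=O_P(1)$ and $\hat\sigma^2\le\|\epsilon\|^2/(n-1-|S|)=O_P(1)$. This proves (ii). □

*Proof of Theorem 3.2.* Put

$$t=\frac{27}{\gamma\phi(\gamma)},\qquad\zeta_1=(t,1)^T,\qquad\zeta_2=(t,0)^T,\qquad\mathbf e=(1,1)^T.$$

Take a complete $d$-ary tree of height $\ell$, and attach a vector $z_u\in\mathbb R^2$ to each node $u$. Define a matrix $V$, with rows $v_i^T$, by giving each internal node $u$ the following $2d$ linear forms in $z=(z_u)$:

- the form $d^{-1/2}\zeta_1^Tz_u+\mathbf e^Tz_w$, for each child $w$ of $u$;
- $d$ copies of the form $d^{-1/2}\zeta_2^Tz_u$.

Then $\|V\|^2\le2\|\zeta_1\|^2+2\|\mathbf e\|^2+\|\zeta_2\|^2=3t^2+6$. Let

$$B=\begin{pmatrix}I&0\\-V&I\end{pmatrix},\qquad\Omega=B^TB.$$

Since $t>10$, both $\|B\|$ and $\|B^{-1}\|$ are at most $1+\|V\|\le2t$. Thus $\rho_2/\rho_1\le(2t)^4$ for all $d$ and $\ell$. The coefficients in the first block, two for each node, equal one. Those in the second block, one for each row of $V$, equal zero. The contrast is the sum of the two coefficients at the root.

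Write $X=n^{1/2}ZB$ with $Z^TZ=I$, and partition the standard normal vector $Z^T\epsilon/\sigma$ as $(g,\xi)$. Then $n^{1/2}(\bar\beta-\beta)/\sigma=(g,y)$, where $y=Vg+\xi$. For fixed $d$ and $\ell$, both $\bar\sigma$ and $\hat\sigma$ are consistent as $n\to\infty$. With probability tending to one, $J\subset\hat J$ and the deletion indicators of the irrelevant variables equal

$$\Delta_i=\mathbf 1\{|y_i|\le\gamma(1+\|v_i\|^2)^{1/2}\}.$$

Eliminating the retained irrelevant variables shows that $n^{1/2}(\hat\beta_J-\beta_J)/\sigma=g-\hat z$, where $\hat z$ minimizes

$$\sum_u\|z_u\|^2+\sum_i\Delta_i(y_i-v_i^Tz)^2.\tag{A.9}$$

The $J$-block of $\Omega_{\hat J\hat J}^{-1}$ is $(I+\sum_i\Delta_iv_iv_i^T)^{-1}\preceq I$, so $\hat s\le2\hat\sigma^2/n$. It is therefore enough to show that $\mathbf e^T(g-\hat z)_{\rm root}$ converges in law, as $d\to\infty$, to a normal variable whose variance tends to infinity with $\ell$.

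We solve (A.9) from the leaves upward. Keep the terms belonging to $u$ and its descendants, and minimize over the descendants. The result has the form $(z_u-\mu_u)^TP_u(z_u-\mu_u)$ plus a constant, with $P_u\succeq I$. At a leaf, $P_u=I$ and $\mu_u=0$. At the root, $\mu_u=\hat z_u$.

Put $\omega_w=(1+\mathbf e^TP_w^{-1}\mathbf e)^{-1}\in[1/3,1]$. Index the rows of the first kind at $u$ by its children $w$, and those of the second kind by $i$. Completing the square gives

$$\begin{aligned}
P_u&=I+\zeta_1\zeta_1^T\,d^{-1}\sum_w\Delta_w\omega_w+\zeta_2\zeta_2^T\,d^{-1}\sum_i\Delta_i,\\
P_u\mu_u&=\zeta_1d^{-1/2}\sum_w\Delta_w\omega_w(y_w-\mathbf e^T\mu_w)+\zeta_2d^{-1/2}\sum_i\Delta_iy_i,
\end{aligned}\tag{A.10}$$

where

$$y_w=\xi_w+\mathbf e^Tg_w+d^{-1/2}\zeta_1^Tg_u,\qquad y_i=\xi_i+d^{-1/2}\zeta_2^Tg_u.$$

The triples $(g_w,\mu_w,P_w)$ are i.i.d. and are independent of $g_u$ and of the variables $\xi_w,\xi_i$ in this display.

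We claim that, at each fixed height $j$ and as $d\to\infty$:

- $P_u$ converges in probability to a constant matrix;
- $(g_u,\mu_u)$ converges in law to a centered normal vector;
- $\mathrm E\|\mu_u\|^4$ stays bounded.

Let $\lambda_j$ be the covariance of $\mathbf e^T\mu_u$ and $\mathbf e^Tg_u$ in the limit law. The claim holds at the leaves, with $\lambda_0=0$. Suppose that it holds at height $j$, let $u$ have height $j+1$, and let $\omega$ be the limit of $\omega_w$.

A summand of the first sum in the second line of (A.10) is $f(\xi_w+d^{-1/2}\zeta_1^Tg_u)$, where

$$f(x)=\omega_w(x+\mathbf e^Tg_w-\mathbf e^T\mu_w)\,\mathbf 1\{|x+\mathbf e^Tg_w|\le\gamma_d\}$$

and $\gamma_d=\gamma(3+\|\zeta_1\|^2/d)^{1/2}$. Note that $\sup_x|f(x)|\le\gamma_d+|\mathbf e^T\mu_w|$, which has bounded fourth moment. Hence

$$\psi_d(x)=\mathrm Ef(\xi_w+x)=\mathrm E\int f(x')\phi(x'-x)\,dx'$$

has first and second derivatives bounded uniformly in $x$ and $d$. Changing the signs of all normal variables shows that $\psi_d(0)=0$. Also, $\psi_d'(0)=\mathrm E\{\xi_wf(\xi_w)\}$.

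To find the limit of this derivative, put $W=\xi_w+\mathbf e^Tg_w$ and $U=W-\mathbf e^T\mu_w$. In the limit law, $(\xi_w,W,U)$ is centered normal, with

$$\operatorname{var}W=3,\qquad\operatorname{cov}(\xi_w,W)=\operatorname{cov}(\xi_w,U)=1,\qquad\operatorname{cov}(U,W)=3-\lambda_j.$$

Therefore $\mathrm E(\xi_wU\mid W)=1+(3-\lambda_j)(W^2-3)/9$. Let

$$\nu=2\Phi(\gamma)-1,\qquad\nu_2=\int_{-\gamma}^\gamma x^2\phi(x)\,dx=\nu-2\gamma\phi(\gamma)>0.$$

Weak convergence and uniform integrability yield

$$\psi_d'(0)\to\omega\{\nu_2+2\gamma\phi(\gamma)\lambda_j/3\}.$$

For the rows of the second kind, the same argument gives the limit $\nu_2$.

Given $g_u$, the summands in the second line of (A.10) are independent. Their fourth moments are bounded uniformly in $g_u$, and their variances have limits that do not depend on $g_u$. The conditional law of large numbers and Lyapunov's theorem show that

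$$P_u\xrightarrow{\Pr}P=I+\nu(\omega\zeta_1\zeta_1^T+\zeta_2\zeta_2^T)$$

and, jointly with $g_u$,

$$P_u\mu_u\xrightarrow{d}\Big\{\frac{\nu_2}{\nu}(P-I)+\frac{2\gamma\phi(\gamma)}3\,\omega\lambda_j\zeta_1\zeta_1^T\Big\}g_u+N,$$

where $N$ is centered normal and independent of $g_u$. The conditional fourth moment of $P_u\mu_u$ is at most a constant, independent of $d$, times $1+\|g_u\|^4$. Since $\|P_u^{-1}\|\le1$, the claim holds at height $j+1$, and

$$\lambda_{j+1}=\frac{\nu_2}{\nu}\mathbf e^T(I-P^{-1})\mathbf e+\frac{2\gamma\phi(\gamma)}3\,\omega(t+1)(\mathbf e^TP^{-1}\zeta_1)\,\lambda_j.\tag{A.11}$$

The first term is positive because $P\succ I$. Inverting the $2\times2$ matrix $P$ gives

$$\mathbf e^TP^{-1}\zeta_1=\frac{1+t+\nu t^2}{1+\nu\omega+\nu(1+\omega+\nu\omega)t^2}\ge\frac{1+t+\nu t^2}{2+3\nu t^2}\ge\frac13.$$

The coefficient of $\lambda_j$ in (A.11) is thus at least $2\gamma\phi(\gamma)t/27=2$. It follows that $\lambda_1>0$ and $\lambda_\ell\ge2^{\ell-1}\lambda_1$.

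At the root, the normal limit of $\mathbf e^T(g_u-\mu_u)$ has covariance $2-\lambda_\ell$ with $\mathbf e^Tg_u$. Its variance is therefore at least $(\lambda_\ell-2)^2/2$, which tends to infinity. Choosing first $\ell$ and then $d$ large proves the theorem. □

*Proof of Corollary 3.1.* The lower bound $c\gamma^4/\log^4(e+\gamma)$ follows from Theorem 2.1 whenever it exceeds one, provided $c$ is small enough.

If $\rho_2/\rho_1\le1+c\le2$, then $\kappa=2$ and $\|A\|\le c$. Use (A.7) with $t=10$ and $s=5\sqrt2\log20$. For small $c$ it gives $M_s\le M_s/2+C$ at every threshold. By (A.5), $R(1+c,\gamma)\le C$.

For the upper bound, take the designs of Theorem 3.2, for which $\bar v=2\sigma^2/n$. Given $\bar\sigma=\sigma$, the variable $n^{1/2}a^T(\tilde\beta-\beta)/\sigma$ equals $\mathbf e^T(g-\hat z)_{\rm root}$ exactly. By Fatou's lemma, its second moment is unbounded over $d$ and $\ell$. The oracle contributes $nv^\circ/\sigma^2\le2$ to this moment, so $R((2t)^4,\gamma)=\infty$ for $t=27/\{\gamma\phi(\gamma)\}$. □
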